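\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Tight Gap-Dependent Memory-Randomness-Regret Trade-Off for Streaming Stochastic Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In streaming stochastic multi-armed bandits, $n$ arms arrive one at a time and the player can keep at most $m<n$ of them. Ye, Zhang and Zhao showed that in a worst-case order, the optimal gap-dependent regret of a single pass decreases polynomially in $m$. We show that randomness in the arrival order gives the same gain, and we determine the exchange rate. Call a random order \emph{$w$-spread} if each arm has probability at most $1/w$ of arriving at any given offset from the best arm. For every $\alpha\ge1$, $2\le m<n$, $1\le w<n$ and large horizon $T$, the optimal regret on $w$-spread streams is
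\[
\Theta_\alpha\bigg(\frac{n-m}{n}\Big(\frac{T}{m+w}\Big)^{\frac1{\alpha+1}}\sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha}\bigg),
\]
where the gaps $\Delta_i$ are unknown to the player. In particular, in a uniformly random order a memory of two arms achieves regret $O\big(\sqrt{T/n}\sum_i 1/\Delta_i\big)$. This improves the best known bound by a factor of $\sqrt n$, and is optimal even for a memory of $2n/3$ arms. It remains valid if only the best arm arrives at a uniformly random time. For uniformly random orders, we also find the optimal single-pass regret for every $m$, and the optimal regret for any constant number $P$ of passes when $m\le n/(2P+2)$.

The main tool is a selection procedure that stores two arms. On every order, its expected loss is bounded by a sum in which the contribution of an arm decays with its distance from the best arm in the stream.
\end{abstract}

\setcounter{tocdepth}{1}
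\tableofcontents

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a player pulls one of $n$ arms in each of $T$ rounds. Arm $i$ returns independent rewards in $[0,1]$ with an unknown mean $\mu_i$. Its gap is $\Delta_i=\mu_*-\mu_i$, where $\mu_*$ is the largest mean, and the regret $R(T)$ is the sum of the gaps of the pulled arms. With free access to all arms, the UCB algorithm has expected regret $O(\log T\sum_{i:\Delta_i>0}1/\Delta_i)$~\cite{ACF02}.

In the streaming version, the arms arrive in sequence, at most $m<n$ of them can be stored, and only stored arms can be pulled. For the minimax regret of a single pass, neither the memory nor the order matters much. That regret is $\Theta(n^{1/3}T^{2/3})$ for all $m$ between $\Theta(\log^*n)$ and $n/20$, in both worst-case and random order~\cite{Wan23}.

Ye, Zhang and Zhao~\cite{YZZ25} found that gap-dependent regret behaves differently. For $\alpha\ge1$, they studied guarantees of the form
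\begin{equation}\label{eq:guarantee}
\E[R(T)]\le C\cdot H_\alpha,\qquad H_\alpha=\sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha},
\end{equation}
where the \emph{regret factor} $C$ does not depend on the gaps. In a worst-case order, they proved that the optimal factor is $\Theta_\alpha\big(\frac{n-m}{n}(T/m)^{1/(\alpha+1)}\big)$. Memory thus helps at a polynomial rate, and the factor $\sqrt{T/n}$ for $\alpha=1$ requires storing a constant fraction of all arms.

This leaves open what the memory is needed for. One explanation is that it keeps close contenders available until the player can afford to tell them apart. If so, the trade-off should persist in a random order, where the contenders are just as close. We show that it does not persist. Up to $m=2n/3$, the whole benefit of memory can be obtained by using it to shuffle the stream, and any randomness already present in the order does the same job.

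\subsection{Our results}

We measure the randomness of an order as follows. Let $\pi(i)$ be the position of arm $i$, and let $*$ be the best arm, which is assumed to be unique as in~\cite{YZZ25}.

\begin{definition}
A random order $\pi$ is \emph{$w$-spread} if $\Pr[\pi(i)-\pi(*)=d]\le1/w$ for every arm $i\ne*$ and every integer $d$.
\end{definition}

Every order is $1$-spread. A uniformly random order is $n$-spread, and so is a pairwise independent permutation. An adversarial order becomes $w$-spread if it is cut into blocks of at least $w$ consecutive arms and each block is shuffled. It also becomes $w$-spread if \emph{only the best arm} is moved, to one of $w$ prescribed places chosen uniformly at random.

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$, let $2\le m<n$ and $1\le w<n$ be integers, and let $T$ be sufficiently large. The optimal regret factor of a single pass with memory $m$ on $w$-spread orders is
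\[
\Theta_\alpha\bigg(\frac{n-m}{n}\Big(\frac{T}{m+w}\Big)^{\frac1{\alpha+1}}\bigg).
\]
\end{theorem}

The case $w=1$ is the result of~\cite{YZZ25}. For $m\le2n/3$, the optimal factor depends on memory and randomness only through $m+w$. For example, two slots and $\log_2m$ random bits in the arrival time of the best arm are as good as $m$ slots. In this range our upper bound holds for every $T\ge m+w$.

For uniformly random orders we can say more.

\begin{theorem}\label{thm:random}
Let $\alpha\ge1$, let the order be uniformly random, and let $T$ be sufficiently large.
\begin{enumerate}
\item[(i)] For $2\le m<n$, the optimal regret factor of a single pass is
$\Theta_\alpha\Big(\big(\frac{n-m}{n}\big)^{\frac{2\alpha+1}{\alpha+1}}\big(\frac Tn\big)^{\frac1{\alpha+1}}\Big)$.
\item[(ii)] For $2\le m\le\frac{n}{2P+2}$, the optimal regret factor of $P$ passes is
$\Theta_{\alpha,P}\Big(\big(\frac Tn\big)^{\frac1{1+\alpha+\dots+\alpha^P}}\Big)$.
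This holds whether the passes repeat one random order or use independent ones.
\end{enumerate}
\end{theorem}

So for any constant number of passes in random order, two slots are as good as a constant fraction of all arms. Table~\ref{tab:results} lists the bounds for $\alpha=1$. We do not determine the multi-pass trade-off for intermediate values of $w$, or for $m>n/(2P+2)$.

\begin{table}[ht]
\caption{The factor multiplying $\sum_{i:\Delta_i>0}1/\Delta_i$ in the regret, for constant $P$}
\label{tab:results}
\renewcommand{\arraystretch}{1.7}
\begin{center}
\begin{tabular}{ccccc}
 & Order & Passes & Regret factor & Memory\\
\hline
\cite{AKP22} & worst-case & $P$ & $O\big(T^{\frac1{P+1}}\log T\big)$ & $m=O(1)$\\
\cite{YZZ25} & worst-case & $1$ & $\Theta\big(\frac{n-m}{n}\sqrt{T/m}\big)$ & $2\le m<n$\\
\hline
This work & $w$-spread & $1$ & $\Theta\big(\frac{n-m}{n}\sqrt{T/(m+w)}\big)$ & $2\le m<n$\\
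This work & uniform & $1$ & $\Theta\big((\frac{n-m}{n})^{3/2}\sqrt{T/n}\big)$ & $2\le m<n$\\
This work & uniform & $P$ & $\Theta\big((T/n)^{\frac1{P+1}}\big)$ & $2\le m\le\frac n{2P+2}$\\
\hline
\end{tabular}
\end{center}
\end{table}

The upper bounds need a new algorithm. The two-slot algorithm of~\cite{YZZ25} pulls every arm $L$ times and keeps the empirical leader. Its output has expected gap $O(\sum_i1/(L\Delta_i))$, and a random order does not improve this. Our procedure also makes $O(nL)$ pulls in expectation, but it saves pulls on easy comparisons and spends them on close ones. Theorem~\ref{thm:distance} shows that on \emph{every} order its output has expected gap
\[
O\bigg(\sum_{i\ne*}\frac{1}{\sqrt{d_iL}\,(1+d_iL\Delta_i^2)^{3/4}}\bigg)
\le O\bigg(\sum_{i\ne*}\frac1{d_iL\Delta_i}\bigg),
\qquad d_i=|\pi(i)-\pi(*)|.
\]
An arm at distance $d$ from the best arm therefore does no more harm than if the two had been compared with $dL$ samples. The procedure knows neither the gaps nor the distances, and it is deterministic. The terms of the first bound are summable in $d$, so averaging over a $w$-spread order gains a factor of $w$ with no logarithmic loss.

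\subsection{Related work}

Regret minimization with few stored arms was studied in~\cite{LSPY18}. Single-pass minimax bounds appear in~\cite{MPK21,Wan23}, and multi-pass ones in~\cite{AKP22,LZWL23,HYZ25}. Gap-dependent bounds for a worst-case order were given in~\cite{AKP22,LZWL23}, and the dependence on $m$ in a single pass was settled in~\cite{YZZ25}. For identifying the best arm with fixed confidence, Assadi and Wang~\cite{AW22} showed that random order alone does not allow instance-optimal sample complexity in one pass with $o(n)$ memory. They also gave an algorithm for random order with known gaps. Partially random orders have been considered for other streaming and online problems, for example in~\cite{GM09,KKN15}.

Our procedure builds on the \textsc{Game-of-Coins} algorithm of Assadi and Wang~\cite{AW20}. There, a stored ``king'' earns a budget with each arrival and meets challengers in levels of growing length. Requiring a challenger to win by a margin appears in~\cite{JHTX21}. These single-pass algorithms work at one prescribed accuracy. In ours the accuracy rises and falls with the budget, which is what produces the dependence on distance.

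For large memory we use the random pairing of~\cite{YZZ25}. Our single-pass lower bounds follow~\cite{MPK21,HYZ25,YZZ25} in weighing a late excellent arm against the risk of discarding the best arm. The multi-pass lower bound adapts a standard argument for batched bandits~\cite{GHRZ19}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Streaming stochastic MAB.}
An input consists of $n$ reward distributions on $[0,1]$ with a unique best arm, and a distribution over orders. The order is independent of the rewards and of the player's coins. In each round the player may discard and read any number of arms, and then pulls one stored arm. The arm being read counts towards the limit $m$. A discarded arm is unavailable until it arrives in another pass. The names of the arms carry no information, so in a single pass we may identify arms with their positions.

Our algorithms use $O(1)$ words per stored arm. Our lower bounds use Bernoulli rewards, and hold even if the player remembers all past observations.

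\paragraph{Gap-dependent bound.}
The \emph{optimal regret factor} of a class of inputs is the infimum of all $C$ for which some algorithm satisfies~\eqref{eq:guarantee} on every input in the class. The expectation includes the order. The algorithm may depend on $n,m,w,P,T$ and $\alpha$. ``Sufficiently large $T$'' means $T\ge T_0(n,\alpha,P)$. This threshold does not depend on the gaps, which may themselves depend on $T$.

\paragraph{Notation.}
We put $\rho=(n-m)/n$. We write $A\lesssim B$ if $A$ is at most $B$ times a constant depending only on $\alpha$. Since all gaps are at most $1$,
\begin{equation}\label{eq:H}
n-1\le H_1\le H_\alpha .
\end{equation}
For $\beta,z>0$ we often use $e^{-z}=O_\beta((1+z)^{-\beta})$ and $\sum_{\ell\in\mathbb Z}(2^\ell z)^\beta e^{-2^\ell z}=O_\beta(1)$.

The next two lemmas are standard. Their proofs are in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:hoeffding}
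Pull arms $i$ and $j$ exactly $N$ times each. Let $Z$ be the total reward of $i$ minus that of $j$, divided by $\sqrt N$. Then $\E Z=\sqrt N(\mu_i-\mu_j)$, and for $u\ge0$ both $\Pr[Z\ge\E Z+u]$ and $\Pr[Z\le\E Z-u]$ are at most $e^{-u^2}$.
\end{lemma}

\begin{lemma}\label{lem:change}
Run an algorithm up to a stopping time $\sigma\le T$ on two Bernoulli instances, with the same distribution over orders. Suppose that only arm $u$ differs among the arms that can be pulled by time $\sigma$. Let its mean be $x\in[\frac14,\frac12]$ under $\Pr$ and $x+\eps$ under $\Pr'$, where $0<\eps\le\frac14$. Let $N_u$ count its pulls up to time $\sigma$. Then every event $\cE$ determined by the order, the player's coins and the first $\sigma$ rewards satisfies
\[
\Pr\nolimits'[\cE]\ge\tfrac12\Pr[\cE]-6\eps^2\,\E[N_u].
\]
\end{lemma}

\section{Gap-Dependent Regret Upper Bounds}\label{sec:ub}

We first present and analyze the two-slot procedure. We then treat small memory, large memory and multiple passes. If the horizon ends while an algorithm is still exploring, we imagine that the exploration continues and charge for the extra pulls. This can only increase the regret.

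\subsection{Selection with two slots}

Algorithm~\ref{alg:pass} keeps one arm, the \emph{king}. Each arriving arm challenges the king in a \emph{duel}, which consists of levels of doubling length. Two counters control the duel.
\begin{itemize}
\item The \emph{savings} $s$ decide how long the challenger gets the benefit of the doubt. On levels shorter than about $s$, it is dismissed only if it is clearly behind.
\item The \emph{protection} $a$ decides how much evidence replaces a king. On all levels of length between about $s$ and about $a$, the challenger must be clearly ahead.
\end{itemize}
Each arrival adds $L$ to both counters, and each duel has a \emph{fee} $f$. Close duels may exhaust the savings, but $d$ easy duels restore them to about $dL$.

\begin{algorithm}[ht]
\caption{One pass of selection with two slots}
\label{alg:pass}
\textbf{Input:} The number of arms $n$, an integer $L\ge2$, a constant $\alpha\ge1$ and a stored arm $K$.
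\begin{algorithmic}[1]
\State $\kappa\gets\alpha+1$, $s\gets nL$, $a\gets nL$;
\For{each of the $n$ arms $i$, in the order of the stream}
  \State $p\gets\lfloor\log_2s\rfloor-1$, $q\gets\lfloor\log_2a\rfloor-1$;
  \For{$\ell=0,1,\dots,q$}
    \State Pull each of $i$ and $K$ afresh $2^\ell$ times;
    \State $Z_\ell\gets2^{-\ell/2}\cdot(\text{reward of $i$ minus reward of $K$ at this level})$;
    \State $\theta_\ell\gets-\sqrt{\kappa(p-\ell)}$ if $\ell<p$, and $\theta_\ell\gets4$ otherwise;
    \State If $Z_\ell<\theta_\ell$, then $i$ \emph{loses} and the duel ends; otherwise $i$ \emph{clears} level $\ell$;
  \EndFor
  \If{$i$ lost at level $\ell$}
    \State $f\gets2^{\min\{\ell,p\}}$, $s\gets s-f+L$, $a\gets a+f+L$, and discard $i$;
  \Else \Comment{$i$ \emph{wins}}
    \State $f\gets2^q$, $s\gets L$, $a\gets a-f+L$, and replace $K$ by $i$;
  \EndIf
\EndFor
\State \Return $K$;
\end{algorithmic}
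\end{algorithm}

In a first pass, the initial king is the first arm of the stream. If the challenger is the king itself, the duel is played as usual with two separate sets of samples.

Let $(K_t,s_t,a_t)$ be the state and $\cF_t$ the history just before the $t$-th duel, and let $f_t$ be the fee of that duel. The output is $K_{n+1}$. At all times
\[
L\le s\le\min\{a,2nL\},\qquad s/4<2^p\le s/2,\qquad a/4<2^q\le a/2,\qquad 0\le p\le q.
\]
For $y>0$ and $\Delta\ge0$, define
\[
\psi(y,\Delta)=y^{-1/2}\,(1+y\Delta^2)^{-3/4}\,(1+L\Delta^2)^{1-\alpha}.
\]
This function is decreasing in $y$, and $\psi(y,\Delta)\le1/(y\Delta)$.

\begin{theorem}\label{thm:distance}
Fix any order $\pi$ and any initial king $K_1$, and let $d_i=|\pi(i)-\pi(*)|$. Then:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:pass} makes $O(nL)$ pulls in expectation;
\item[(ii)] $\E[\Delta_{K_{n+1}}]\lesssim\sum_{i\ne*}\psi(d_iL,\Delta_i)$;
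\item[(iii)] the expected regret of its pulls is $\lesssim nL\Delta_{K_1}+H_1\log(nL)$.
\end{enumerate}
\end{theorem}

The proof has three steps. The fees pay for the pulls. A mistake is never amplified much by later duels, so it suffices to consider the duel in which the best arm is lost. Finally, only nearby arms can leave the counters low at that duel.

\subsection{The analysis of one duel}

In this subsection we condition on $\cF_t$ and drop the index $t$. Let $i$ be the challenger and put $\delta=\mu_i-\mu_K$. The variables $Z_\ell$ may be generated in advance. They are independent, have means $2^{\ell/2}\delta$, and satisfy the tail bounds of Lemma~\ref{lem:hoeffding}.

\begin{lemma}\label{lem:cost}
The expected number of pulls in a duel is $O(\E[f])$. Moreover, $\sum_{t=1}^nf_t\le6nL$ on every run.
\end{lemma}

\begin{proof}
The quantity $2s+a$ starts at $3nL$, stays positive, and increases by at most $3L-f$ in a duel. This proves the second claim.

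A duel that ends at a level $\ell<p$ uses at most $2^{\ell+2}=4f$ pulls. Now condition on reaching level $p$. For $p\le\ell\le q$ let $r_\ell$ be the probability of reaching level $\ell$, and let $r_{q+1}$ be the probability of winning. The expected number of pulls is at most $2^{p+1}+2\sum_{\ell=p}^q2^\ell r_\ell$, while $\E[f]\ge\max\{2^p,2^qr_{q+1}\}$.

Call a level $\ell\ge p$ \emph{low} if $2^{\ell/2}\delta\le2$, and \emph{high} if $2^{\ell/2}\delta\ge8$. The low levels come first, the high levels come last, and at most four levels lie between them. A low level is cleared with probability at most $e^{-4}<1/4$. Hence $r_\ell\le4^{3-(\ell-p)}$ when $\ell$ is not high, and these levels contribute $O(2^p)$ to the sum.

The challenger loses at a high level $\ell$ with probability at most $e^{-2^\ell\delta^2/4}$. These probabilities add up to at most $\sum_{j\ge0}e^{-16\cdot2^j}<1/2$. Hence $r_\ell\le2r_{q+1}$ for high $\ell$, and these levels contribute $O(2^qr_{q+1})$.
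\end{proof}

The next lemma shows that the quality of the king does not erode, however long the stream is. Put
\[
V_t=\Delta_{K_t}+a_t^{-1/2},
\]
and write $V$ and $V'$ for its values before and after the current duel.

\begin{lemma}\label{lem:stable}
For every $1\le t\le n+1$, we have $\E[\max_{u\ge t}V_u\mid\cF_t]\le2V_t$.
\end{lemma}

\begin{proof}
We claim that in each duel
\begin{equation}\label{eq:updown}
\E[(V'-V)_+]\le\tfrac12\,\E[(V-V')_+].
\end{equation}
If the challenger loses, then $V'<V$. If it wins, the new protection is at least $a/2$, so $V'-V\le a^{-1/2}-\delta$. We may therefore assume $\delta<a^{-1/2}$, and condition on reaching level $p$.

Let $x=\max\{-\delta,0\}$. For $p\le\ell\le q$ we have $2^{\ell/2}\delta\le1$, so level $\ell$ is cleared with probability at most $e^{-9-2^\ell x^2}$. The challenger thus wins with probability at most $e^{-9}2^{p-q}e^{-ax^2/4}$. Since $(1+z)e^{-z^2/4}\le2$ for $z\ge0$,
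\[
\E[(V'-V)_+]\le e^{-9}2^{p-q}e^{-ax^2/4}\big(a^{-1/2}+x\big)\le2e^{-9}\,2^{p-q}a^{-1/2}.
\]
With probability at least $1/2$ the challenger loses, and then the protection grows by at least $2^p$. In that case
\[
V-V'\ge a^{-1/2}-(a+2^p)^{-1/2}\ge\frac{2^p}{2(3a/2)^{3/2}}\ge\frac{2^{p-q}}{16}\,a^{-1/2}.
\]
As $2e^{-9}\le1/64$, this proves~\eqref{eq:updown}.

Let $U$ and $D$ be the sums of all increases and of all decreases of $V$ from time $t$ on. Since $V$ stays positive, $D\le V_t+U$. By~\eqref{eq:updown}, $\E[U\mid\cF_t]\le\frac12(V_t+\E[U\mid\cF_t])$. As $U$ is bounded, this gives $\E[U\mid\cF_t]\le V_t$. Finally, $\max_{u\ge t}V_u\le V_t+U$.
\end{proof}

There are two ways to lose the best arm, and we bound the damage of each.

\begin{lemma}\label{lem:errors}
If $i=*$ and $K\ne*$, then $\E[V'\,\one\{i\text{ loses}\}]\lesssim\psi(s,\Delta_K)$. If $K=*$ and $i\ne*$, then $\E[V'\,\one\{i\text{ wins}\}]\lesssim\psi(a,\Delta_i)$.
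\end{lemma}

\begin{proof}
For $y\ge L$, the choice $\kappa=\alpha+1$ gives
\begin{equation}\label{eq:psi}
\big(\Delta+y^{-1/2}\big)(1+y\Delta^2)^{-\kappa}\le\sqrt2\,y^{-1/2}(1+y\Delta^2)^{-\frac12-\alpha}\le\sqrt2\,\psi(y,\Delta).
\end{equation}

In the first case $\delta=\Delta_K$, and a loss gives $V'\le\delta+s^{-1/2}$. By~\eqref{eq:psi}, it suffices to show that $\Pr[i\text{ loses}]\lesssim(1+s\delta^2)^{-\kappa}$. This is trivial if $2^{p/2}\delta<8$, so assume the opposite. For $\ell<p$,
\[
\Pr[Z_\ell<\theta_\ell]\le e^{-\kappa(p-\ell)}e^{-2^\ell\delta^2}\lesssim(2/e)^{\kappa(p-\ell)}(2^p\delta^2)^{-\kappa}.
\]
For $\ell\ge p$, we have $\Pr[Z_\ell<4]\le e^{-2^\ell\delta^2/4}\lesssim(2^\ell\delta^2)^{-\kappa}$. The two geometric series add up to $\lesssim(2^p\delta^2)^{-\kappa}\lesssim(1+s\delta^2)^{-\kappa}$.

In the second case, a win gives $V'\le\Delta_i+\sqrt{2/a}$. It requires clearing level $q$, which has probability at most $e^{-a\Delta_i^2/4}\lesssim(1+a\Delta_i^2)^{-\kappa}$. Now apply~\eqref{eq:psi} with $y=a$.
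\end{proof}

Lastly, a challenger that is much worse than the king is cheap.

\begin{lemma}\label{lem:weak}
Suppose that $\delta=-x<0$. Then the expected number of pulls in the duel is $\lesssim x^{-2}\log(nL)$, and
\[
\E\big[f\,\one\{i\text{ loses and }f>L/2\}\big]\lesssim s^{1/4}x^{-3/2}(1+Lx^2)^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $g_\ell=\Pr[Z_\ell\ge\theta_\ell]$. Since $(u-v)_+^2\ge u^2/2-v^2$ for $u,v\ge0$, Lemma~\ref{lem:hoeffding} gives
\begin{equation}\label{eq:clear}
g_\ell\le\exp\big(\kappa(p-\ell)_+-2^\ell x^2/2\big).
\end{equation}
In particular, $g_\ell\le e^{-2^\ell x^2/4}$ once $2^\ell\ge4\kappa p/x^2$. The expected number of pulls is therefore at most $2+\sum_\ell2^{\ell+2}g_\ell\lesssim(1+p)/x^2$. The first claim follows from $p\le\log_2(nL)$.

Since $g_\ell\le g_\ell^{1/(8\kappa)}$ and $e^{1/8}\le2^{1/4}$, inequality~\eqref{eq:clear} also gives $g_\ell\le(s/2^\ell)^{1/4}e^{-2^\ell x^2/(16\kappa)}$ for $\ell<p$. If $i$ loses and $f>L/2\ge1$, then $f=2^{\ell+1}$ for a cleared level $\ell<p$ with $2^\ell>L/4$. The expectation in question is thus at most
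\[
\sum_{\ell<p:\ 2^\ell>L/4}2^{\ell+1}g_\ell
\le2s^{1/4}e^{-\frac{Lx^2}{128\kappa}}\sum_{\ell\ge0}2^{3\ell/4}e^{-\frac{2^\ell x^2}{32\kappa}}
\lesssim s^{1/4}x^{-3/2}(1+Lx^2)^{1-\alpha}.\qedhere
\]
\end{proof}

\subsection{The analysis of one pass}

Fix the order and the initial king, and let $\tau=\pi(*)$. The key lemma controls the state that the best arm finds on arrival.

\begin{lemma}\label{lem:savings}
$\E\big[\psi(s_\tau,\Delta_{K_\tau})\,\one\{K_\tau\ne*\}\big]\lesssim\sum_{i\ne*}\psi(d_iL,\Delta_i)$.
\end{lemma}

\begin{proof}
Fix a scale $y\ge L$. Let $h(\Delta)=\sqrt y\,\psi(y,\Delta)$. This function is decreasing, is at most $1$, and satisfies $h(\Delta/2)\lesssim h(\Delta)$. Define
\[
\Psi_t^y=e^{-s_t/y}\,h(\Delta_{K_t})\,\one\{K_t\ne*\}.
\]
We claim that for $t<\tau$, with $i$ the $t$-th challenger,
\begin{equation}\label{eq:drift}
\E[\Psi^y_{t+1}\mid\cF_t]\le e^{-L/(2y)}\,\Psi^y_t+O_\alpha(h(\Delta_i)).
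\end{equation}

If $i$ wins, then $\Psi^y_{t+1}\le h(\Delta_i)$. If $i$ loses to the best arm, then $\Psi^y_{t+1}=0$. Suppose that $i$ loses to a king $K\ne*$, so that the new savings are $s-f+L$. If $f\le L/2$, then $\Psi^y_{t+1}\le e^{-L/(2y)}\Psi^y_t$. In any case $f\le s/2$, and so $e^{-(s-f)/y}\le e^{-s/y}+\frac fye^{-s/(2y)}$. It remains to bound the expectation of
\[
X=h(\Delta_K)\cdot\frac fy\,e^{-s/(2y)}\cdot\one\{i\text{ loses and }f>L/2\}.
\]
Note that $X\le h(\Delta_K)\le1$. There are three cases.
\begin{itemize}
\item If $\Delta_i\le2\Delta_K$, then $X\le h(\Delta_i/2)\lesssim h(\Delta_i)$.
\item If $y\Delta_i^2\le1$, then also $L\Delta_i^2\le1$, and $X\le1\lesssim h(\Delta_i)$.
\item Otherwise Lemma~\ref{lem:weak} applies with $x\ge\Delta_i/2$. Using $s^{1/4}e^{-s/(2y)}\le y^{1/4}$ and $y\Delta_i^2>1$, we get $\E[X\mid\cF_t]\lesssim(y\Delta_i^2)^{-3/4}(1+L\Delta_i^2)^{1-\alpha}\lesssim h(\Delta_i)$.
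\end{itemize}
This proves~\eqref{eq:drift}.

Now iterate~\eqref{eq:drift} up to time $\tau$. The term of an earlier arm $i$ is multiplied by $e^{-(d_i-1)L/(2y)}\le2e^{-d_iL/(2y)}$. The initial value $\Psi_1^y$ is either $0$ or $e^{-nL/y}h(\Delta_{K_1})$, and $d_{K_1}\le n$. Therefore
\begin{equation}\label{eq:scale}
y^{-1/2}\,\E[\Psi^y_\tau]\lesssim\sum_{i\ne*}e^{-d_iL/(2y)}\,\psi(y,\Delta_i).
\end{equation}

Let $Y=\{L,2L,4L,\dots\}$. Some $y\in Y$ satisfies $y\le s_\tau<2y$, and hence
\[
\psi(s_\tau,\Delta_{K_\tau})\,\one\{K_\tau\ne*\}\le e^2\sum_{y\in Y}y^{-1/2}\,\Psi^y_\tau.
\]
For any $D>0$, the ratio $\psi(y,\Delta)/\psi(D,\Delta)$ is at most $(D/y)^{1/2}$ when $y\ge D$, and at most $(D/y)^{5/4}$ when $y<D$. Consequently $\sum_{y\in Y}e^{-D/(2y)}\psi(y,\Delta)\lesssim\psi(D,\Delta)$. Summing~\eqref{eq:scale} over $Y$ and using this with $D=d_iL$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
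Part (i) follows from Lemma~\ref{lem:cost}.

For part (ii), define the following events.
\begin{itemize}
\item $\cE_\tau$: we have $K_\tau\ne*$, and the best arm loses its duel.
\item $\cE_t$ for $t>\tau$: we have $K_{\tau+1}=\dots=K_t=*$, and the $t$-th challenger wins.
\end{itemize}
If none of them occurs, the output is the best arm. Since $\cE_t\in\cF_{t+1}$, Lemma~\ref{lem:stable} gives
\[
\E[\Delta_{K_{n+1}}]\le2\sum_{t=\tau}^n\E[V_{t+1}\one_{\cE_t}].
\]
By Lemmas~\ref{lem:errors} and~\ref{lem:savings}, the term $t=\tau$ is $\lesssim\sum_{i\ne*}\psi(d_iL,\Delta_i)$. Let $t>\tau$ and let $i$ be the $t$-th challenger. If $K_{\tau+1}=\dots=K_t=*$, then all challengers strictly between $\tau$ and $t$ have lost, so $a_t\ge(t-\tau)L=d_iL$. By Lemma~\ref{lem:errors}, the $t$-th term is $\lesssim\psi(d_iL,\Delta_i)$. This proves (ii).

For part (iii), first consider the duels with $\Delta_i>2\Delta_K$. Each of their pulls costs at most $\Delta_i$. By Lemma~\ref{lem:weak}, their total expected regret is $\lesssim H_1\log(nL)$. In the other duels each pull costs at most $2\Delta_K$. By Lemma~\ref{lem:cost}, their expected regret is
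\[
\lesssim\E\Big[\sum_tf_t\Delta_{K_t}\Big]\le6nL\,\E\big[\max_t\Delta_{K_t}\big].
\]
So it suffices to show that $\E[\max_t\Delta_{K_t}]\lesssim\Delta_{K_1}+H_1/(nL)$.

If $K_1\ne*$, this follows from Lemma~\ref{lem:stable} and the inequality $(nL)^{-1/2}\le\Delta_{K_1}+1/(nL\Delta_{K_1})$. Suppose that $K_1=*$. Until a suboptimal arm wins, the protection can drop only in the duel of the best arm with itself, so it stays at least $nL/2$. Applying Lemmas~\ref{lem:stable} and~\ref{lem:errors} at the first win of a suboptimal arm, we obtain
\[
\E\big[\max_t\Delta_{K_t}\big]\lesssim\sum_{i\ne*}\psi(nL/2,\Delta_i)\le\frac{2H_1}{nL}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:spread}
If the order is $w$-spread, then $\E[\Delta_{K_{n+1}}]\lesssim H_\alpha/(wL^\alpha)$. This holds even if the initial king depends on the order.
\end{corollary}

\begin{proof}
The bound in Theorem~\ref{thm:distance}(ii) does not depend on the initial king. Since $\Pr[d_i=d]\le2/w$ and $\psi$ is decreasing in $y$,
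\[
\E[\psi(d_iL,\Delta_i)]\le\frac2{wL}\int_0^\infty\psi(y,\Delta_i)\,dy
=\frac{2(1+L\Delta_i^2)^{1-\alpha}}{wL\Delta_i}\int_0^\infty\frac{dz}{\sqrt z\,(1+z)^{3/4}}
\le\frac{12\,\Delta_i^{1-2\alpha}}{wL^\alpha}.\qedhere
\]
\end{proof}

\subsection{Small memory case}

Algorithm~\ref{alg:small} keeps the king in one slot and uses all other slots only to shuffle the stream.

\begin{algorithm}[ht]
\caption{Single pass with small memory}
\label{alg:small}
\begin{algorithmic}[1]
\State $L\gets\lceil2(T/(m+w))^{1/(\alpha+1)}\rceil$, $b\gets m-1$;
\State Cut the stream into $\lceil n/b\rceil$ consecutive blocks whose sizes differ by at most one;
\State Read one block at a time, and feed its arms in a uniformly random order to a single run of Algorithm~\ref{alg:pass};
\State Pull the returned arm in all remaining rounds;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:small}
For $2\le m<n$ and $T\ge m+w$, Algorithm~\ref{alg:small} satisfies $\E[R(T)]\lesssim(T/(m+w))^{1/(\alpha+1)}H_\alpha$ on every $w$-spread input.
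\end{theorem}

\begin{proof}
Since $n>b$, every block has size between $b/2$ and $b$. Let $\pi'$ be the shuffled order, and fix $i\ne*$ and $d$. Given $\pi$, the event $\pi'(i)-\pi'(*)=d$ has probability at most $2/b$, whether or not the two arms share a block. Each arm moves by less than $b$, so this event is possible for at most $4b$ values of $\pi(i)-\pi(*)$. Hence
\[
\Pr[\pi'(i)-\pi'(*)=d]\le\frac2b\min\Big\{1,\frac{4b}w\Big\}\le\min\Big\{\frac4m,\frac8w\Big\}\le\frac{12}{m+w}.
\]
By Theorem~\ref{thm:distance}(i), Corollary~\ref{cor:spread} and~\eqref{eq:H},
\[
\E[R(T)]\lesssim nL+\frac{T\,H_\alpha}{(m+w)L^\alpha}\lesssim\Big(\frac T{m+w}\Big)^{\frac1{\alpha+1}}H_\alpha.\qedhere
\]
\end{proof}

When $m\le2n/3$ we have $\rho\ge1/3$. In this range, Theorem~\ref{thm:small} gives the upper bounds of Theorem~\ref{thm:main} and, with $w=n$, of Theorem~\ref{thm:random}(i).

\subsection{Large memory case}

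Let $m>2n/3$ and $c=n-m$, so that $2c<m$. Let $\lambda\in[\rho,1]$ be an upper bound on the probability that the best arm is among the last $c$ arms. As in~\cite{YZZ25}, we make room for these arms by comparing $c$ random pairs. We add a first phase that makes the comparisons almost free when the best arm is already stored.

Put $r(k)=\sqrt{2\log T/k}$ and $r(0)=\infty$. The upper and lower confidence bounds of an arm with $k$ samples are its empirical mean plus and minus $r(k)$. UCB always pulls a stored arm with the largest upper confidence bound. Each phase of Algorithm~\ref{alg:large} uses only its own samples.

\begin{algorithm}[ht]
\caption{Single pass with large memory}
\label{alg:large}
\begin{algorithmic}[1]
\State $L\gets\lceil(T/(\lambda n))^{1/(\alpha+1)}\rceil$, and read the first $m$ arms;
\State \emph{Phase 1.} Run UCB for $cL$ rounds, and let $\theta$ be the largest lower confidence bound seen;
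\State \emph{Phase 2.} Choose $c$ disjoint pairs of stored arms uniformly at random. Pull each chosen arm $L$ times, but \emph{reject} it and stop if its upper confidence bound falls below $\theta$. From each pair, discard one rejected arm if there is any, and otherwise an arm with the smaller empirical mean;
\State \emph{Phase 3.} Read the last $c$ arms, and run UCB in all remaining rounds;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:large}
For sufficiently large $T$, Algorithm~\ref{alg:large} satisfies $\E[R(T)]\lesssim\rho\,\lambda^{\frac\alpha{\alpha+1}}(T/n)^{\frac1{\alpha+1}}H_\alpha$.
\end{theorem}

\begin{proof}
We may assume $2n\le L\le T$. By Hoeffding's inequality, all confidence bounds are valid except with probability $6n/T^3$. The exceptional event contributes $O(1)$ to the regret, so consider runs on which they are valid. If arm $i$ is stored, UCB pulls an arm $j$ with $\Delta_j>2\Delta_i$ only while $2r(k)\ge\Delta_j-\Delta_i>\Delta_j/2$. Its regret is therefore at most
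\begin{equation}\label{eq:ucb}
2\Delta_iT+O(H_1\log T).
\end{equation}

If the best arm is among the last $c$ arms, Phases 1 and 2 cost at most $3cL$. Otherwise Phase 1 costs $O(H_1\log T)$ by~\eqref{eq:ucb}. Just before its last pull, the most pulled arm of that phase had at least $L/n-1\ge L/(2n)$ samples and an upper confidence bound of at least $\mu_*$. Hence $\theta\ge\mu_*-2\sqrt{2n}\,r(L)$. In Phase 2, an arm $i$ with $k<L$ samples is then pulled again only if $\Delta_i\le2(1+\sqrt{2n})r(k)$. So Phase 2 costs $O(nH_1\log T)$.

Since $\theta\le\mu_*$, the best arm is never rejected. It is discarded only if its partner $i$ has an empirical mean at least as large after $L$ pulls, and in that case $i$ is kept. For a given $i$, this has probability at most $c\binom m2^{-1}e^{-L\Delta_i^2}$. Applying~\eqref{eq:ucb} to Phase 3 and using~\eqref{eq:H}, we obtain
\[
\E[R(T)]\lesssim\lambda cL+\frac{cT}{n^2}\sum_{i\ne*}\Delta_ie^{-L\Delta_i^2}+nH_1\log T
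\lesssim\Big(\rho\lambda L+\frac{\rho T}{nL^\alpha}+n\log T\Big)H_\alpha.
\]
The choice of $L$ balances the first two terms, and they dominate the third for large $T$.
\end{proof}

Taking $\lambda=1$ completes the upper bound of Theorem~\ref{thm:main}, since $m+w\le2n$. A uniformly random order allows $\lambda=\rho$, which completes the upper bound of Theorem~\ref{thm:random}(i).

\subsection{Multiple passes}\label{sec:multi}

Let $\gamma_0=0$ and $\gamma_j=1+\alpha\gamma_{j-1}$, so that $\gamma_{P+1}=1+\alpha+\dots+\alpha^P$. Put $\Gamma=(T/n)^{1/\gamma_{P+1}}$. In pass $j$, run Algorithm~\ref{alg:pass} with $L_j=\lceil2\Gamma^{\gamma_j}\rceil$. For $j\ge2$, the initial king is the output of the previous pass. After pass $P$, pull the king in all remaining rounds.

\begin{theorem}\label{thm:multi}
Let $T\ge n$, and suppose that the order of each pass is uniformly distributed, with any dependence between passes. The algorithm above stores two arms and satisfies $\E[R(T)]\lesssim P(\Gamma+\log T)H_\alpha$.
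\end{theorem}

\begin{proof}
By Corollary~\ref{cor:spread}, the output of pass $j$ has expected gap $\lesssim H_\alpha/(nL_j^\alpha)$. The first pass costs $O(nL_1)\lesssim\Gamma H_\alpha$. By Theorem~\ref{thm:distance}(iii), pass $j\ge2$ costs
\[
\lesssim\frac{L_j}{L_{j-1}^\alpha}H_\alpha+H_1\log T\lesssim(\Gamma+\log T)H_\alpha.
\]
The remaining rounds cost $\lesssim TH_\alpha/(nL_P^\alpha)\le\Gamma H_\alpha$.
\end{proof}

For large $T$ we have $\log T\le\Gamma$, which gives the upper bound of Theorem~\ref{thm:random}(ii).

\section{Gap-Dependent Regret Lower Bounds}\label{sec:lb}

We first prove the lower bound of Theorem~\ref{thm:main}, and then those of Theorem~\ref{thm:random}.

\subsection{The construction of the hard instances}

The hard stream is a staircase. Each step is wide enough to overflow the memory and to absorb the randomness of the order. The player cannot tell whether the current step is the top one, and so has to divide its exploration among all steps.

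Let $k=\min\{n-1,\max\{2m,w\}\}$, so that $\max\{m,w\}\le k\le2(m+w)$. Cut the positions $1,\dots,n-1$ into consecutive blocks $B_1,B_2,\dots$ with sizes in $[k,2k)$. Either $k\ge2m$ or $k=n-1$, and in both cases
\begin{equation}\label{eq:overflow}
\frac{|B_j|-m+1}{|B_j|}\ge1-\frac{m-1}k\ge\frac\rho2.
\end{equation}
For a parameter $0<\eps\le1/(4n^2)$, define the following streams of Bernoulli arms.
\begin{itemize}
\item In $\nu$, the arms of $B_j$ have mean $\frac14+\frac j{4n}$, and the last arm has mean $1$.
\item For $u\in B_j$, the stream $\nu_u$ is obtained from $\nu$ by adding $\eps$ to the mean at position $u$, and setting all means after $B_j$ to $0$.
\end{itemize}

Shuffling every block of $\nu$ does not change the sequence of means, so $\nu$ is realized by a $w$-spread input. Its positive gaps are at least $1/2$, and thus $H_\alpha(\nu)\le2^{2\alpha-1}n$.

For fixed $j$, the streams $\nu_u$ with $u\in B_j$ differ only in where the best arm is inserted. Choosing $u\in B_j$ uniformly therefore also gives a $w$-spread input. In it, fewer than $2k$ arms have gap $\eps$, and all other positive gaps are at least $1/(4n)$. Since $\eps\le1/(4n^2)$,
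\begin{equation}\label{eq:Hu}
H_\alpha(\nu_u)\le2k\eps^{1-2\alpha}+n(4n)^{2\alpha-1}\le3k\eps^{1-2\alpha}.
\end{equation}

All these instances have a unique best arm. For $w=1$, the proof below thus recovers the lower bound of~\cite{YZZ25} without the tied optimal arms used there.

\subsection{The proof for spread orders}\label{sec:lb-spread}

Suppose that an algorithm satisfies~\eqref{eq:guarantee} on all $w$-spread inputs with $C=c_0\,\rho\,(T/(m+w))^{1/(\alpha+1)}$. Here $c_0>0$ is a small constant depending only on $\alpha$. We derive a contradiction for large $T$. Below, $\Pr$ and $\E$ refer to $\nu$, and $\Pr_u$ refers to $\nu_u$.

Let $N$ be the number of rounds completed before position $n$ is read, with $N=T$ if it is never read. On $\nu$, each of these rounds costs at least $1/2$. Hence
\[
\E[N]\le Q:=4^\alpha Cn.
\]
Set $\eps^2=\rho(n-1)/(96Q)$. As $T$ grows, $C\to\infty$ and $C/T\to0$. So for large $T$ we have $\eps\le1/(4n^2)$ and $Q\le T/4$. By Markov's inequality, $\Pr[N\le T/2]\ge1/2$.

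For $u\in B_j$, let $\cE_u$ be the event that the first position after $B_j$ is read after at most $T/2$ completed rounds, and that arm $u$ has been discarded by then. If $N\le T/2$, at least $|B_j|-m+1$ of these events occur in every block $B_j$. By~\eqref{eq:overflow}, $\sum_u\Pr[\cE_u]\ge\rho(n-1)/4$.

Apply Lemma~\ref{lem:change} to $\nu$ and $\nu_u$, stopping when the first position after the block of $u$ is read, or at time $T$. Since $\sum_uN_u\le N$,
\[
\sum_{u=1}^{n-1}\Pr\nolimits_u[\cE_u]\ge\frac{\rho(n-1)}8-6\eps^2Q=\frac{\rho(n-1)}{16}.
\]
In some block $B_j$, the average of $\Pr_u[\cE_u]$ is therefore at least $\rho/16$.

When $\cE_u$ occurs on $\nu_u$, the best arm is unavailable for at least $T/2$ rounds, each of which costs at least $\eps$. The input with $u$ uniform in $B_j$ thus has expected regret at least $\rho\eps T/32$. By~\eqref{eq:Hu},
\[
C\ge\frac{\rho T\eps^{2\alpha}}{96k}\gtrsim\frac{\rho T}{m+w}\Big(\frac\rho C\Big)^\alpha.
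\]
The implied constant does not depend on $c_0$. This gives $c_0^{\alpha+1}\gtrsim1$, which is false for small enough $c_0$. The proof of Theorem~\ref{thm:main} is complete.\qed

\subsection{The proofs for uniformly random orders}

Now let $\Pr$ and $\E$ refer to the instance in which all means are $1/2$. It is used only for comparison, and no guarantee is assumed on it. Let $\Pr_u$ refer to the instance in which the mean of arm $u$ is raised to $1/2+\eps$. That instance has $H_\alpha\le n\eps^{1-2\alpha}$.

\paragraph{A single pass.}
Suppose that~\eqref{eq:guarantee} holds with $C=c_0(\rho^{2\alpha+1}T/n)^{1/(\alpha+1)}$. Let $c=n-m$ and $v=n-\lceil c/2\rceil+1$. Let $N$ be the number of rounds completed before position $v$ is read, with $N=T$ if it is never read.

Consider the instance with one arm of mean $1$ and all others of mean $1/2$. With probability at least $\rho/2$, its best arm is at position $v$ or later. Its expected regret is thus at least $\rho\,\E[N]/4$, and so
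\[
\E[N]\le Q:=2^{2\alpha+1}Cn/\rho.
\]
Set $\eps^2=c/(96Q)$. For large $T$ we have $\eps\le1/4$ and $Q\le T/4$.

For a position $u<v$, let $\cE_u$ be the event that $N\le T/2$ and that arm $u$ has been discarded when $v$ is read. If $N\le T/2$, at least $v-m\ge c/2$ of these events occur. By Lemma~\ref{lem:change},
\[
\sum_{u<v}\Pr\nolimits_u[\cE_u]\ge\frac c8-6\eps^2Q=\frac c{16}.
\]
In a uniformly random order, the arm of mean $1/2+\eps$ takes each position with probability $1/n$. The expected regret is therefore at least $\rho\eps T/32$. Hence
\[
C\ge\frac{\rho T\eps^{2\alpha}}{32n}\gtrsim\frac{\rho T}n\Big(\frac{\rho^2}C\Big)^\alpha,
\]
which is false for small enough $c_0$. This completes the proof of Theorem~\ref{thm:random}(i).\qed

\paragraph{Multiple passes.}
Let $\gamma_j$ and $\Gamma$ be as in Section~\ref{sec:multi}, and take $T$ so large that $\Gamma\ge4$. Put $T_0=0$ and $T_j=\lfloor n\Gamma^{\gamma_j}\rfloor$ for $1\le j\le P+1$, so that $T_{P+1}=T$. The interval $I_j=(T_{j-1},T_j]$ contains at least $n\Gamma^{\gamma_j}/2$ rounds.

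Every run reads at most $Pn$ arms. During one of the $P+1$ intervals, it therefore reads at most $Pn/(P+1)$ arms. At most $m\le n/(2P+2)$ arms are stored when that interval begins, so at least $n/(2P+2)$ arms are not pulled in it. Let $\cE_{j,u}$ be the event that arm $u$ is not pulled in $I_j$, and put $\eta=\frac1{2(P+1)^2}$. By averaging, some fixed $j$ satisfies $\sum_u\Pr[\cE_{j,u}]\ge\eta n$.

Set $\eps^2=\eta\,\Gamma^{-\gamma_{j-1}}/24$. Apply Lemma~\ref{lem:change}, stopping just before the first pull of $u$ in $I_j$, or at time $T_j$ if there is none. Then $N_u$ counts only pulls up to time $T_{j-1}$, so
\[
\sum_u\Pr\nolimits_u[\cE_{j,u}]\ge\frac{\eta n}2-6\eps^2T_{j-1}\ge\frac{\eta n}4.
\]
For some $u$, the expected regret under $\Pr_u$ is thus at least $\eta\eps n\Gamma^{\gamma_j}/8$. Any valid regret factor satisfies
\[
C\ge\frac\eta8\,\eps^{2\alpha}\,\Gamma^{\gamma_j}
=\frac\eta8\Big(\frac\eta{24}\Big)^\alpha\Gamma^{\gamma_j-\alpha\gamma_{j-1}}
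=\frac\eta8\Big(\frac\eta{24}\Big)^\alpha\Gamma.
\]
This completes the proof of Theorem~\ref{thm:random}(ii).\qed

\begin{thebibliography}{LZWL23}

\bibitem[ACF02]{ACF02}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[AKP22]{AKP22}
A.~Agarwal, S.~Khanna and P.~Patil.
A sharp memory-regret trade-off for multi-pass streaming bandits.
In \emph{COLT}, 2022.

\bibitem[AW20]{AW20}
S.~Assadi and C.~Wang.
Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits.
In \emph{STOC}, 2020.

\bibitem[AW22]{AW22}
S.~Assadi and C.~Wang.
Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity.
In \emph{NeurIPS}, 2022.

\bibitem[GHRZ19]{GHRZ19}
Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou.
Batched multi-armed bandits problem.
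In \emph{NeurIPS}, 2019.

\bibitem[GM09]{GM09}
S.~Guha and A.~McGregor.
Stream order and order statistics: quantile estimation in random-order streams.
\emph{SIAM Journal on Computing}, 38(5):2044--2059, 2009.

\bibitem[HYZ25]{HYZ25}
Y.~He, Z.~Ye and C.~Zhang.
Understanding memory-regret trade-off for streaming stochastic multi-armed bandits.
In \emph{SODA}, 2025.

\bibitem[JHTX21]{JHTX21}
T.~Jin, K.~Huang, J.~Tang and X.~Xiao.
Optimal streaming algorithms for multi-armed bandits.
In \emph{ICML}, 2021.

\bibitem[KCG16]{KCG16}
E.~Kaufmann, O.~Capp\'e and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem[KKN15]{KKN15}
T.~Kesselheim, R.~Kleinberg and R.~Niazadeh.
Secretary problems with non-uniform arrival order.
In \emph{STOC}, 2015.

\bibitem[LSPY18]{LSPY18}
D.~Liau, Z.~Song, E.~Price and G.~Yang.
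Stochastic multi-armed bandits in constant space.
In \emph{AISTATS}, 2018.

\bibitem[LZWL23]{LZWL23}
S.~Li, L.~Zhang, J.~Wang and X.-Y.~Li.
Tight memory-regret lower bounds for streaming bandits.
arXiv:2306.07903, 2023.

\bibitem[MPK21]{MPK21}
A.~Maiti, V.~Patil and A.~Khan.
Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization.
In \emph{NeurIPS}, 2021.

\bibitem[Wan23]{Wan23}
C.~Wang.
Tight regret bounds for single-pass streaming multi-armed bandits.
In \emph{ICML}, 2023.

\bibitem[YZZ25]{YZZ25}
Z.~Ye, C.~Zhang and J.~Zhao.
Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits.
arXiv:2503.02428, 2025.

\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
The variable $\sqrt NZ$ is a sum of $2N$ independent terms, each lying in an interval of length $1$. Hoeffding's inequality bounds either tail by $\exp\big(-2(u\sqrt N)^2/(2N)\big)=e^{-u^2}$.
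\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Let $\kl(x,y)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $x$ and $y$. We regard the order and the player's coins as part of the initial history. Lemma~1 of~\cite{KCG16} states that for mean vectors $\mu$ and $\mu'$, and an event $\cE$ determined at an almost surely finite stopping time,
\[
\sum_i\E[N_i]\,\kl(\mu_i,\mu_i')\ge\kl\big(\Pr[\cE],\Pr\nolimits'[\cE]\big),
\]
where $N_i$ counts the pulls of arm $i$ up to that time. Arms that cannot be pulled by time $\sigma$ do not affect $\cE$, so we may assume that only arm $u$ differs. For this arm,
\[
\kl(x,x+\eps)\le\frac{\eps^2}{(x+\eps)(1-x-\eps)}\le6\eps^2.
\]
The divergence dominates the squared Hellinger distance, so $\kl(y,z)\ge(\sqrt y-\sqrt z)^2\ge y/2-z$. Therefore $6\eps^2\,\E[N_u]\ge\frac12\Pr[\cE]-\Pr'[\cE]$.
\end{proof}

\end{document}
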